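\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{lem}[theorem]{\bf{Lemma}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\bf Optimal Synchronization of Fully Coupled Agents\\ for Faster Learning in Games with Strategic Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms such as log-linear learning revise one action per round, so a sweep of $n$ revisions by $n$ agents takes $n$ rounds. The known general methods for performing many revisions at once need the couplings among the agents to be sparse or weak. We show that neither is needed when actions are strategic complements. We propose a priority based synchronization that reproduces the asynchronous process exactly. For ordered action sets of bounded size, it takes $O(n^{3/4})$ expected rounds per sweep in every such game, at every noise level and from every initial state. We prove that no protocol that reproduces the process while observing one action profile per round can improve this order. In potential games, the cost falls to $O(\sqrt n)$ after a transient. In contrast, games with strategic substitutes can require $\Omega(n)$ rounds. The main tool is a new inequality for monotone dynamics, which implies that an increasing Boolean function of the action profile changes its value only $O(\sqrt n)$ times per sweep in expectation.
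\end{abstract}

\section{Introduction}

Noisy best-response algorithms are a standard way to model equilibrium selection and to steer multi-agent systems to desirable configurations (e.g., \cite{Blume,Young,MS}). Their guarantees usually assume that agents revise their actions one at a time, and simultaneous revisions can change the long-run outcome \cite{MS,AN}. Koochakzadeh and Yaz{\i}c{\i}o\u{g}lu \cite{KY} use random priorities to let agents move together whenever they cannot affect each other's utilities or feasible actions. They prove that the stochastically stable states are preserved, and they observe a speed-up in simulations. If every agent affects every other agent, however, their rule moves at most one agent per round. The general results on parallel Gibbs sampling have a similar limitation. They depend on the degree of the interaction graph \cite{FSY} or on the strength of the interactions \cite{FHY,LY}. For instance, \cite{LY} simulates $T$ sweeps in $O(\rho T+\log n)$ rounds, where $\rho$ is an operator norm of the Dobrushin matrix of worst-case influences, which can be of order $n$. Other sublinear bounds apply to particular models, such as high-temperature spin systems \cite{Lee,ADH} and matchings \cite{MY}, or require an oracle for marginals of the target distribution \cite{AGR}.

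In this paper, we show that strategic complementarity alone yields a polynomial speed-up, and we find the optimal exponent. Games with strategic complements \cite{MR} include coordination games on arbitrary weighted networks, threshold models of adoption, and minimum-effort games. Following \cite{KY}, we decide from the current state which agents may move together. The difference is that we ask whether the intended moves can alter an agent's \emph{decision}, and we prove that they rarely do, even if they all alter its utility. For action sets of bounded size, the asynchronous process is then reproduced exactly with a speed-up of order $n^{1/4}$ in every such game (Theorem \ref{thm:main}), and of order $n^{1/2}$ over long horizons in potential games (Theorem \ref{thm:pot}). The order $n^{1/4}$ is optimal among all protocols that observe one profile per round, whereas under strategic substitutes no more than a constant factor can be guaranteed (Theorem \ref{thm:low}). To our knowledge, no sublinear bound on the rounds per sweep was known for this class, even for coordination games with arbitrary weights.

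The algorithm combines three known ideas: Poisson time stamps as priorities \cite{Lub}, resolving an update early when all possible inputs give the same result \cite{FHY}, and bounding a monotone system by two extreme states \cite{PW}. Accepting a verified prefix of guessed updates also appears in \cite{AGR}. Our main contribution is the analysis. It extends the $O(\sqrt n)$ bound on the total influence of monotone Boolean functions \cite{OD} from independent bits to arbitrary attractive spin systems \cite{Lig}, including those that are irreversible or far from equilibrium.

Section II fixes the notation and the model. Section III gives the algorithm, its analysis, and the lower bounds. Section IV applies the results to coordination on dense networks, and Section V lists some open problems.

\section{Preliminaries}

\subsection{Orders}
Integer vectors are compared coordinatewise. We write $a\vee a'$ and $a\wedge a'$ for the coordinatewise maximum and minimum, and $|a|=\sum_i a_i$. A map $f$ is \emph{increasing} if $a\le a'$ implies $f(a)\le f(a')$.

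\subsection{Probability}
For a positive random variable $Z$, let
$$\Ent(Z)=\E[Z\log Z]-\E Z\log \E Z .$$
By Jensen's inequality, replacing $Z$ by a conditional expectation of $Z$ does not increase $\Ent(Z)$. If $Z\le1$, then
\begin{equation}\label{entone}
\Ent(Z)+\E Z\le \E Z\,(1-\log\E Z)\le1 .
\end{equation}
We write $\|Z\|_p=(\E|Z|^p)^{1/p}$. The Paley--Zygmund inequality states that $\Pr(Z\ge \E Z/2)\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$. For a Poisson process $\eta$ with finite intensity measure $\Lambda$ and any $f\ge0$, the Mecke formula \cite[Ch.~4]{LP} states that
\begin{equation}\label{mecke}
\E\sum_{r\in\eta}f(r,\eta\setminus\{r\})=\int\E f(r,\eta)\,\Lambda(dr).
\end{equation}

\subsection{Games and Learning}
A game has agents $I=\{1,\dots,n\}$, action sets $A_i=\{0,\dots,q_i\}$ with $1\le q_i\le q$, and utilities $U_i$ defined on $A=\prod_iA_i$. We write $a=(a_i,a_{-i})$.

\begin{definition}\emph{(Strategic Complements)}: A game has strategic complements if $U_i(\alpha',a_{-i})-U_i(\alpha,a_{-i})$ is increasing in $a_{-i}$ for all $i$ and all $\alpha'>\alpha$. It has strategic substitutes if these differences are decreasing in $a_{-i}$.
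\end{definition}

A policy specifies the probability $\pi_i(\alpha\mid a)$ that agent $i$ chooses $\alpha$ when it revises at $a$. This probability is determined by $a_i$ and $U_i(\cdot,a_{-i})$. For $u\in(0,1)$, define
\begin{gather*}
F_i(a,u)=\min\Big\{\alpha:\sum_{\alpha'\le\alpha}\pi_i(\alpha'\mid a)\ge u\Big\},\\
F_i^+=\max(a_i,F_i),\qquad F_i^-=\min(a_i,F_i).
\end{gather*}
If $u$ is uniform, then $F_i(a,u)$ has the law $\pi_i(\cdot\mid a)$. The asynchronous process is given in Alg. \ref{alg:async}.

\begin{algorithm}{\small
\caption{Asynchronous learning}\label{alg:async}
\begin{algorithmic}[1]
\Loop
\State Draw $i\in I$ and $u\in(0,1)$ uniformly and independently.
\State Replace $a_i$ by $F_i(a,u)$.
\EndLoop
\end{algorithmic}}
\end{algorithm}

\begin{definition}\emph{(Monotone Policy)}: A policy is monotone if $F_i^+(\cdot,u)$ and $F_i^-(\cdot,u)$ are increasing for all $i$ and $u$.
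\end{definition}

The following policies are monotone in every game with strategic complements.
\begin{enumerate}
\item \emph{Log-linear learning}, $\pi_i(\alpha\mid a)\propto e^{U_i(\alpha,a_{-i})/\epsilon}$, for any noise $\epsilon>0$. If $a\le a'$, then $\pi_i(\alpha\mid a')/\pi_i(\alpha\mid a)$ is increasing in $\alpha$. Hence $\pi_i(\cdot\mid a')$ stochastically dominates $\pi_i(\cdot\mid a)$, and $F_i(\cdot,u)$ is increasing.
\item \emph{Best response} with uniform tie-breaking. This is the limit $\epsilon\to0$, which preserves stochastic dominance.
\item \emph{Binary log-linear and Metropolis learning} with trial actions $a_i\pm1$ drawn independently of $a_{-i}$. If $a\le a'$ and $a_i=a_i'$, then at $a'$ an upward move is at least as likely, and a downward move at most as likely, as at $a$. If $a_i<a_i'$, the required inequalities hold because moves have size one.
\end{enumerate}

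We embed Alg. \ref{alg:async} in continuous time. Each agent $i$ receives \emph{tickets} $(i,\tau,u)$ at the times $\tau$ of an independent rate-one Poisson process, with independent uniform marks $u$. Executing a ticket replaces $a_i$ by $F_i(a,u)$. Executing all tickets in order of time gives Alg. \ref{alg:async}, and we denote the resulting profile at time $t$ by $X_t$. A \emph{sweep} is one unit of this time, so it contains $n$ revisions on average.

\begin{definition}\emph{(Round)}: In a round, one profile $z\in A$ is played, and each agent $i$ observes $U_i(\alpha,z_{-i})$ for all $\alpha\in A_i$. The agents may communicate between rounds.
\end{definition}

This is the feedback available in one iteration of log-linear learning or of the algorithm in \cite{KY}. Alg. \ref{alg:async} uses $n$ rounds per sweep on average.

\section{Main Results}

We assume that the policy is monotone until Section \ref{sec:low}.

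\subsection{Proposed Synchronization}

The proposed method is given in Alg. \ref{alg:sync}. Ticket times serve as priorities, and the tickets are processed in windows of length $\delta$. In each \emph{stage}, the agents first compute their intended actions. They then play two trial profiles, one with only the upward moves and one with only the downward moves. An agent that would make the same choice at both trial profiles would make it after any subset of the other intended moves. The agents move together up to the first ticket for which this cannot be confirmed.

A stage takes three rounds. The agents communicate only to find the earliest pending ticket and the time $\tau^*$. As in \cite{KY} for fully coupled agents, this amounts to comparing priorities. No knowledge of the couplings is needed.

\begin{algorithm}{\small
\caption{Proposed synchronization}\label{alg:sync}
\hspace*{0.5mm}\textbf{Input}: monotone policy, integer $m$, $\delta=1/m$, profile $a=X_0$
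\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State The tickets with times in $(k\delta,(k+1)\delta]$ become pending.
\While{some ticket is pending}
\State Play $a$. Each agent $i$ takes its earliest pending ticket $(i,\tau_i,u_i)$ and sets $\bar a_i=F_i(a,u_i)$. If it has none, it sets $\bar a_i=a_i$ and $\tau_i=\infty$.
\State Play $a^\vee=a\vee\bar a$, and then $a^\wedge=a\wedge\bar a$.
\State The ticket $(i,\tau_i,u_i)$ is \emph{uncertain} if
$$F_i\big((a_i,a^\wedge_{-i}),u_i\big)\ne F_i\big((a_i,a^\vee_{-i}),u_i\big).$$
All later pending tickets of agent $i$ are uncertain in any case.
\State Let $\tau^*$ be the first time of an uncertain ticket other than the earliest of all pending tickets ($\tau^*=\infty$ if there is none).
\State Every agent with $\tau_i<\tau^*$ sets $a_i=\bar a_i$ and discards that ticket.
\EndWhile
\EndFor
\end{algorithmic}}
\end{algorithm}

\subsection{Relating the Trajectories under Algs. \ref{alg:async} and \ref{alg:sync}}

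We first show that the synchronization is exact.

\begin{lem}\label{lem:exact}
Each stage discards a nonempty initial segment of the pending tickets, and each of them produces the same action as in Alg. \ref{alg:async}. In particular, $a=X_{k\delta}$ after $k$ windows.
\end{lem}
\begin{proof}
The discarded tickets are exactly the pending tickets before $\tau^*$. They belong to distinct agents and include the earliest one, which is evaluated at the correct profile $a$. Consider a later one, $(i,\tau_i,u_i)$. By induction, Alg. \ref{alg:async} evaluates it at a profile obtained from $a$ by replacing some $a_j$, $j\ne i$, with $\bar a_j$. Both this profile and $a$ lie between $(a_i,a^\wedge_{-i})$ and $(a_i,a^\vee_{-i})$. The function $F_i=F_i^++F_i^--a_i$ is increasing in $a_{-i}$, and it agrees at these two ends because the ticket is not uncertain. Hence it equals $\bar a_i$ on the whole interval.
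\end{proof}

Thus, ordering the revisions of Alg. \ref{alg:sync} by priority gives a trajectory of Alg. \ref{alg:async}. The profiles at the ends of the windows have the same stationary distributions as Alg. \ref{alg:async} at every noise level, and so the same stochastically stable states. It remains to count the stages.

Let $\Theta_{i,u}a$ and $\Theta^\pm_{i,u}a$ be the profiles obtained by replacing $a_i$ with $F_i(a,u)$ and $F_i^\pm(a,u)$, respectively. The maps $\Theta^\pm_{i,u}$ are increasing, and
\begin{equation}\label{split}
\Theta^-_{i,u}a\le a\le\Theta^+_{i,u}a,\quad
\{\Theta^-_{i,u}a,\Theta^+_{i,u}a\}=\{a,\Theta_{i,u}a\}.
\end{equation}
Let $Y^+_{t,s}$ be obtained from $X_t$ by applying $\Theta^+_{i,u}$ for each ticket in $(t,t+s]$, in order of time. Define $Y^-_{t,s}$ in the same way with $\Theta^-_{i,u}$. Then $Y^+_{t,s}$ increases with $s$, $Y^-_{t,s}$ decreases with $s$, and induction over the tickets gives
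\begin{equation}\label{sandwich}
Y^-_{t,s}\le X_{t+s}\le Y^+_{t,s}.
\end{equation}
We measure the gap between these two envelopes by
\begin{align*}
M(a)&=\sum_{i}\int_0^1\big(F_i^+(a,u)+F_i^-(a,u)\big)du,\\
G(t,s)&=\E\big[M(Y^+_{t,s})-M(Y^-_{t,s})\big].
\end{align*}
Note that $M$ is increasing and $0\le M\le2qn$.

\begin{lem}\label{lem:stages}
The expected number of stages in a window $(t,t+\delta]$ is at most
$$\min\big\{n\delta,\ 1+n\delta^2/2+\delta\,G(t,\delta)\big\}.$$
\end{lem}
\begin{proof}
The first bound is the expected number of tickets. For the second, observe that every stage except the last one is stopped by a ticket at a time $\tau^*<\infty$. That ticket is discarded in the next stage, so it stops only one stage. The expected number of tickets that are not their agent's first in the window is at most $n\delta^2/2$.

Suppose that a stage starting at $a$ is stopped by $r=(i,\tau,u)$, the first ticket of agent $i$. Let $\hat Y^\pm$ be the profiles $Y^\pm_{t,\delta}$ computed with $r$ deleted. The profile $a$ results from an initial segment of tickets that does not contain $r$. By \eqref{sandwich}, the upward process defining $\hat Y^+$ is at least $a$ from the end of this segment onwards. When it applies a pending ticket $(j,\tau_j,u_j)$ with $j\neq i$, its $j$th coordinate therefore becomes at least $F^+_j(a,u_j)=a_j^\vee$. The downward process is treated in the same way, so
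$$\hat Y^-\le(a_i,a^\wedge_{-i})\le(a_i,a^\vee_{-i})\le\hat Y^+ .$$
The function $S_i=F_i^++F_i^-=a_i+F_i$ is increasing and integer valued. Since $r$ is uncertain, we obtain
$$S_i(\hat Y^+,u)-S_i(\hat Y^-,u)\ge1.$$
The left side is nonnegative for every ticket $r$. The tickets of the window are independent of $X_t$, so by \eqref{mecke} its sum over all these tickets has expectation $\delta\,G(t,\delta)$.
\end{proof}

\subsection{Impact on the Speed of Learning}

A single move may change the decisions of all agents, so the gap $G(t,\delta)$ has no useful bound in terms of worst-case influences. We instead show that the process rarely occupies such sensitive states. Define
\begin{gather*}
K_i^\pm g(a)=\int_0^1g(\Theta^\pm_{i,u}a)\,du,\quad
L^\pm g=\sum_i(K_i^\pm g-g),\\
L=L^++L^-,\qquad D=L^+-L^-,\qquad P_t=e^{tL}.
\end{gather*}
The envelopes $Y^\pm$ have generators $L^\pm$, and by \eqref{split} the process $X$ has generator $L$. Each $K_i^\pm$ maps increasing functions to increasing functions. So do $P_t$ and $e^{tL^\pm}$, which are mixtures of products of these kernels. For increasing $g$, \eqref{split} gives
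\begin{equation}\label{Dabs}
Dg(a)=\sum_i\int_0^1|g(\Theta_{i,u}a)-g(a)|\,du,
\end{equation}
and both $L^+g$ and $-L^-g$ lie between $0$ and $Dg$. Thus $Dg$ is the rate at which $g(X_t)$ accumulates total variation.

The next lemma is the key step. It says that averaging over the dynamics can reduce this rate only by a constant factor per sweep, however strong the couplings are.

\begin{lem}\label{lem:comm}
For every increasing $g$ and every $t\ge0$,
$$P_tDg\le e^{2t}DP_tg .$$
\end{lem}
\begin{proof}
Expanding the products gives
$$LD-DL=2\sum_{j,k}\big(K_k^-K_j^+-K_j^+K_k^-\big).$$
Let $f$ be increasing, and write $\Theta^+=\Theta^+_{j,u}$ and $\Theta^-=\Theta^-_{k,v}$. Applied to $f$ at $a$, the $(j,k)$ summand is the average over $u$ and $v$ of
\begin{equation}\label{swap}
f(\Theta^+\Theta^-a)-f(\Theta^-\Theta^+a).
\end{equation}
If $j\ne k$, then $\Theta^+\Theta^-a\le\Theta^-\Theta^+a$. Indeed, the $j$th coordinates satisfy $F_j^+(\Theta^-a,u)\le F_j^+(a,u)$, the $k$th coordinates satisfy $F_k^-(a,v)\le F_k^-(\Theta^+a,v)$, and the others are equal. Hence \eqref{swap} is at most zero.

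If $j=k$, we use $\Theta^+\Theta^-a\le\Theta^+a$ and $\Theta^-\Theta^+a\ge\Theta^-a$ to bound \eqref{swap} by $f(\Theta^+a)-f(\Theta^-a)$. Summing over $j$ and $k$ yields $(LD-DL)f\le2Df$.

Now let $\Phi(s)=P_sDP_{t-s}g$. Since $P_{t-s}g$ is increasing,
$$\Phi'(s)=P_s(LD-DL)P_{t-s}g\le2\Phi(s)$$
pointwise. Therefore $\Phi(t)\le e^{2t}\Phi(0)$.
\end{proof}

We combine this with the semigroup interpolation used for reverse logarithmic Sobolev inequalities (see \cite{BGL}).

\begin{lem}\label{lem:var}
Let $g$ be increasing. If $g>0$, $X_0$ is deterministic, and $1/n\le t\le1$, then
\begin{equation}\label{ent}
\E\,Dg(X_t)\le3\sqrt{n/t}\,\big(\Ent(g(X_t))+\E\,g(X_t)\big).
\end{equation}
If $0\le g\le1$, then for every initial law and every $t>0$,
\begin{equation}\label{rootn}
\E\,Dg(X_t)\le3\sqrt{n/\min(t,1)} .
\end{equation}
\end{lem}
\begin{proof}
For $y,z>0$, let $\chi(z,y)=z\log(z/y)-z+y$. Young's inequality states that $\lambda z\le z\log(z/y)-z+ye^\lambda$ for all real $\lambda$. We apply it to $\pm\lambda$ with $\lambda\in(0,1]$ and use $e^{\pm\lambda}-1\mp\lambda\le\lambda^2$ to get
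$$\lambda|z-y|\le\chi(z,y)+\lambda^2y .$$
For positive increasing $f$, \eqref{Dabs} then implies
\begin{equation}\label{young}
\lambda Df\le\Psi(f)+\lambda^2nf,
\end{equation}
where $\Psi(f)(a)=\sum_i\int_0^1\chi(f(\Theta_{i,u}a),f(a))\,du$.

Let $g_s=P_{t-s}g$. Differentiation gives
\begin{align*}
\tfrac{d}{ds}P_s(g_s\log g_s)&=P_s\big[L(g_s\log g_s)-(1+\log g_s)Lg_s\big]\\
&=P_s\Psi(g_s).
\end{align*}
Hence $\int_0^tP_s\Psi(g_s)(X_0)\,ds=\Ent(g(X_t))$. By Lemma \ref{lem:comm}, $P_sDg_s\ge e^{-2(t-s)}P_tDg$, and $\int_0^te^{-2(t-s)}ds\ge t/3$ for $t\le1$. Applying $P_s$ to \eqref{young} with $f=g_s$ and integrating over $s$, we obtain
$$\frac{\lambda t}{3}\,\E\,Dg(X_t)\le\Ent(g(X_t))+\lambda^2nt\,\E\,g(X_t).$$
The choice $\lambda=1/\sqrt{nt}$ gives \eqref{ent}.

For \eqref{rootn}, we may condition on $X_0$ and, by continuity, assume $g>0$. If $1/n\le t\le1$, combine \eqref{ent} with \eqref{entone}. If $t<1/n$, use $Dg\le n\le\sqrt{n/t}$. If $t>1$, condition on $X_{t-1}$.
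\end{proof}

In particular, an increasing Boolean function of $X_t$ changes at most $6\sqrt n$ times in expectation during the first sweep, and at most $3\sqrt n$ times during each later sweep. We can now prove our main theorem.

\begin{theorem}\label{thm:main}
Consider any monotone policy and any initial profile, and let $m=\lceil5\sqrt q\,n^{3/4}\rceil$. Then Alg. \ref{alg:sync} reproduces Alg. \ref{alg:async} exactly, and the expected number of rounds in each sweep, given the preceding sweeps, is at most
$$36\sqrt q\,n^{3/4}.$$
Consequently, for any stopping time $\kappa$ of Alg. \ref{alg:async}, the first $\kappa$ revisions are completed within $36\sqrt q\,n^{3/4}(1+\E\kappa/n)$ expected rounds.
\end{theorem}
\begin{proof}
Exactness is Lemma \ref{lem:exact}. By the Markov property, it suffices to bound the first sweep. The functions $e^{rL^\pm}M$ are increasing and take values in $[0,2qn]$. For $0<t\le1$, \eqref{rootn} therefore gives
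\begin{align*}
G(t,\delta)&=\int_0^\delta\E\big[(L^+e^{rL^+}M-L^-e^{rL^-}M)(X_t)\big]dr\\
&\le12\,q\,n^{3/2}\delta/\sqrt t .
\end{align*}
We use the first bound of Lemma \ref{lem:stages} for the first window and the second bound for the others. Since $\sum_{k=1}^{m-1}k^{-1/2}\le2\sqrt m$, the expected number of stages is at most
$$n\delta+m+\frac{n\delta}2+24qn^{3/2}\delta\le m+\frac{26qn^{3/2}}m\le12\sqrt q\,n^{3/4}.$$
Each stage takes three rounds.

Finally, the time $\tau$ of the $\kappa$th ticket has mean $\E\kappa/n$. Sweep $j$ is needed only if $\tau>j-1$, an event determined by the preceding sweeps. The last claim follows from $\sum_{j\ge1}\Pr(\tau>j-1)\le1+\E\tau$.
\end{proof}

\subsection{Faster Learning in Potential Games}

Suppose now that Alg. \ref{alg:async} is reversible with respect to a positive distribution $\mu$. For example, log-linear learning in a game with potential $\phi$ is reversible with $\mu\propto e^{\phi/\epsilon}$ \cite{Blume}. Let $H$ be the relative entropy of the law of $X_0$ with respect to $\mu$. For log-linear learning from a fixed profile,
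\begin{equation}\label{H}
H=\log\frac1{\mu(X_0)}\le n\log(q+1)+\frac{\max\phi-\phi(X_0)}\epsilon .
\end{equation}

The proof of Theorem \ref{thm:main} used only the range of $M$. The next lemma, which does not need reversibility, replaces this range by the fluctuation of $M$. It uses the method of a varying exponent, which is familiar from hypercontractivity and Harnack inequalities \cite{Gross,Wang}.

\begin{lem}\label{lem:harnack}
If $t\ge1$ and $s\le2/(9\sqrt n)$, then
$$G(t,s)\le3\,\big\|M(X_t)-2|X_{t-1}|\big\|_2 .$$
\end{lem}
\begin{proof}
Condition on $X_{t-1}$, and let $f>0$ be increasing. For $0\le r\le s$, set $p=p(r)=2e^{-3\sqrt n\,r}$, which exceeds one, and let
$$g=e^{rL^+}(f^p),\qquad z=\E\,g(X_t)=\E f(Y^+_{t,r})^p .$$
The function $\psi(r)=p^{-1}\log z$ satisfies
$$\psi'(r)=\frac{\E\,L^+g(X_t)-3\sqrt n\,\Ent\big(f(Y^+_{t,r})^p\big)}{pz}.$$
Now $g(X_t)$ is the conditional expectation of $f(Y^+_{t,r})^p$ given $X_t$, and $L^+g\le Dg$. Applying \eqref{ent} over $[t-1,t]$ gives $\psi'\le3\sqrt n$. Consequently,
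$$\E f(Y^+_{t,s})\le e^{\psi(s)}\le e^{2/3}e^{\psi(0)}\le2\|f(X_t)\|_2 .$$
By continuity, this also holds for $f=\max(M-c,0)$, where $c=2|X_{t-1}|$.

Reversing the order of all action sets exchanges $\Theta^+$ and $\Theta^-$. It preserves their monotonicity and \eqref{split}, which are the only properties used so far. Hence the same bound holds for $Y^-$ and $f=\max(c-M,0)$. Adding the two bounds shows that the conditional gap is at most $2\sqrt2\,\|M(X_t)-c\|_2$. We average over $X_{t-1}$ and use Jensen's inequality.
\end{proof}

Let $b(a)=M(a)-2|a|$. This is the drift of the total action, i.e., the result of applying $L$ to $a\mapsto|a|$. We next show that the drift can be large only while the relative entropy decreases.

\begin{lem}\label{lem:drift}
Let $\beta(t)=\|b(X_t)\|_2$. For every $T>0$,
$$\int_0^T\beta(t)\,dt\le q\sqrt n\,\big(T+\sqrt{TH}\big).$$
\end{lem}
\begin{proof}
Fix $t>0$, and let $\nu$ be the law of $X_t$. For $x\ne y$, let $Q_{xy}=\nu(x)L(x,y)$, so that $\sum_yQ_{xy}\le n\nu(x)$. By reversibility and since $t>0$, $Q_{xy}$ and $Q_{yx}$ are both positive or both zero. All sums below range over the ordered pairs for which they are positive. Such pairs differ in one coordinate.

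Write $Q_{xy}=Q^0_{xy}+J_{xy}$, where $Q^0_{xy}=\min(Q_{xy},Q_{yx})$. The relative entropy of $\nu$ with respect to $\mu$ decreases at the rate
$$\sigma(t)=\sum J_{xy}\log\frac{Q_{xy}}{Q_{yx}}\ge\sum\frac{J_{xy}^2}{Q_{xy}},$$
where we used $\log z\ge1-1/z$. In particular, $\int_0^T\sigma\le H$.

By the definition of the drift,
$$\beta^2=\sum Q_{xy}\,(|y|-|x|)\,b(x).$$
If $x\le y$, then $M(x)\le M(y)$, so $b(x)-b(y)\le2(|y|-|x|)$. The contribution of $Q^0$ to $\beta^2$ is therefore
$$\sum_{x\le y}Q^0_{xy}(|y|-|x|)\big(b(x)-b(y)\big)\le2q^2\sum_{x\le y}Q^0_{xy}\le q^2n .$$
By the Cauchy--Schwarz inequality, the contribution of $J$ is at most
$$q\Big(\sum Q_{xy}b(x)^2\Big)^{1/2}\Big(\sum\frac{J_{xy}^2}{Q_{xy}}\Big)^{1/2}\le q\sqrt{n\sigma}\,\beta .$$
Thus $\beta^2\le q^2n+q\sqrt{n\sigma}\,\beta$, which implies $\beta\le q\sqrt n(1+\sqrt\sigma)$. We integrate and use $\int_0^T\sqrt\sigma\le\sqrt{TH}$.
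\end{proof}

\begin{theorem}\label{thm:pot}
Consider a monotone policy for which Alg. \ref{alg:async} is reversible with respect to a positive distribution. Run the first sweep as in Theorem \ref{thm:main}, and use $m=\lceil9\sqrt n\rceil$ afterwards. Then Alg. \ref{alg:sync} reproduces Alg. \ref{alg:async} exactly, and the first $T$ sweeps take at most
$$C\Big(\sqrt q\,n^{3/4}+q\sqrt n\,\big(T+\sqrt{TH}\big)\Big)$$
expected rounds, where $C$ is an absolute constant. This is $O(q\sqrt n)$ rounds per sweep once $T\ge\max(H,n^{1/4})$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} covers the first sweep. The next window takes at most $n\delta\le\sqrt n$ expected stages. Consider a later window $(t',t'+\delta]$. For every $t\in[t'-\delta,t']$, \eqref{sandwich} and the monotonicity of $\Theta^\pm$ give
$$Y^-_{t,2\delta}\le Y^-_{t',\delta}\le Y^+_{t',\delta}\le Y^+_{t,2\delta}.$$
Hence $\delta\,G(t',\delta)\le\int_{t'-\delta}^{t'}G(t,2\delta)\,dt$. By Lemma \ref{lem:stages}, these windows take at most $2mT+\int_1^TG(t,2\delta)\,dt$ expected stages in total.

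The process $|X_t|-\int_0^tb(X_r)\,dr$ is a martingale whose jumps have size at most $q$ and rate at most $n$. Its increment over a sweep thus has $L^2$ norm at most $q\sqrt n$. Since $M(a)=b(a)+2|a|$, Lemma \ref{lem:harnack} gives
$$G(t,2\delta)\le3\Big(\beta(t)+2\int_{t-1}^t\beta(r)\,dr+2q\sqrt n\Big).$$
Therefore $\int_1^TG(t,2\delta)\,dt\le9\int_0^T\beta+6q\sqrt n\,T$, and Lemma \ref{lem:drift} completes the proof.
\end{proof}

\subsection{Limits of Synchronization}\label{sec:low}

We now compare Alg. \ref{alg:sync} with arbitrary \emph{protocols}. A protocol knows the policy and the initial profile, and it learns about the utilities only through rounds. It may choose the played profiles adaptively and at random, with unlimited memory, computation, and communication. It \emph{reproduces $nT$ revisions with error $c$} if it outputs a sequence of profiles whose law is within total variation distance $c$ of the law of the first $nT$ steps of Alg. \ref{alg:async}.

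We use games with binary actions under best response with uniform tie-breaking. Some agents are \emph{drivers}, whose utilities are fixed and depend only on the drivers' actions. Let $Z$ be the set of drivers playing $1$, and let $Z_t$ be this set after $t$ steps. Some other agents are \emph{observers}. They start at $1$ and have utilities $U_i(a)=a_if_i(Z)$, where $f_i(Z)\in\{0,1\}$. Any remaining agents have zero utility.

The functions $f_i$ depend on a vector $\xi$ of hidden bits $\xi_v$, and each index $v$ has a weight $\omega(v)>0$. Certain sets $Z$ are called \emph{critical}. For each of them we are given a set $O(Z)$ of $d\ge1$ observers and a set $V(Z)$ of indices with total weight in $[1,3]$, such that
\begin{equation}\label{hidden}
f_i(Z)=\max_{v\in V(Z)}\xi_v\qquad\text{for all }i\in O(Z).
\end{equation}
No other value $f_i(Z)$ depends on $\xi$. If $Z$ is not critical, we set $O(Z)=V(Z)=\emptyset$.

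\begin{lem}\label{lem:low}
Let $T\ge1$ be an integer. Suppose that
\begin{enumerate}
\item[(a)] $\Pr(Z_t\text{ is critical})\ge1/2$ for all $t\ge0$, and
\item[(b)] for every critical $Z$ and every $v\in V(Z)$,
$$\sum_{r=0}^{nT-1}\Pr\big(v\in V(Z_r)\mid Z_0=Z\big)\le\frac n{2d}.$$
\end{enumerate}
There is an absolute constant $c>0$ such that any protocol that reproduces $nT$ revisions with error $c$ for every $\xi$ uses at least $c\,dT-1$ expected rounds for some $\xi$.
\end{lem}
\begin{proof}
Draw the bits independently with $\Pr(\xi_v=0)=e^{-\omega(v)}$. In a sequence of profiles, call step $t$ \emph{revealing} if an observer in $O(Z_{t-1})$ switches from $1$ to $0$. Let $W$ be the total weight of the union of the sets $V(Z_{t-1})$ over the revealing steps. Call the sequence \emph{consistent} if $\xi$ vanishes on this union. A fixed sequence is consistent with probability $e^{-W}$. The true trajectory is always consistent, since an observer with $f_i=1$ strictly prefers $1$.

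We first show that $W$ is large for the true trajectory. Generate it from independent uniform agents $i_t$ and fair tie-breaking bits $\zeta_t$. A revising observer then plays $\max(\zeta_t,f_{i_t}(Z_{t-1}))$. Call step $t$ \emph{exposed} if $i_t\in O(Z_{t-1})$. Let $E_t$ be the event that step $t$ is exposed, $\zeta_t=0$, the previous revision of $i_t$ (if any) had tie-breaking bit $1$, and $\xi$ vanishes on $V(Z_{t-1})$. On $E_t$, step $t$ is revealing. The observers' tie-breaking bits and $\xi$ are independent of the order of revisions and of the drivers. Hence, by (a),
$$\Pr(E_t)\ge\frac12\cdot\frac dn\cdot\frac14\cdot e^{-3}.$$

Charge an index $v$ to step $t$ if $E_t$ holds, $v\in V(Z_{t-1})$, and no exposed step $t'\in(t,nT]$ has $v\in V(Z_{t'-1})$. Each index is charged at most once. On $E_t$ we have $Z_t=Z_{t-1}$. By (b), given $\xi$ and the first $t$ steps, such a step $t'$ exists with probability at most $(d/n)\cdot n/(2d)=1/2$. Thus $\E W\ge2c_0dT$, where $c_0=e^{-3}/32$.

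Moreover, $W$ is at most three times the number of exposed steps, which is stochastically dominated by a binomial variable with mean $dT\ge1$. So $\E W^2\le18(dT)^2$, and the Paley--Zygmund inequality gives
$$\Pr(W\ge c_0dT)\ge c_1,\qquad c_1=c_0^2/18 .$$

Now consider a protocol with error $c_1/4$ that uses at most $R$ expected rounds for every $\xi$. By Markov's inequality, with probability at least $c_1/2$ it stops within $4R/c_1$ rounds and outputs a consistent sequence with $W\ge c_0dT$. Fix its internal randomness. By \eqref{hidden}, the joint observation of all agents at a given profile has at most two possible values. Hence at most $2^{4R/c_1}$ sequences can be output within that many rounds. A union bound yields
$$c_1/2\le2^{4R/c_1}e^{-c_0dT}.$$
Taking logarithms proves the claim with $c=c_0c_1/4$.
\end{proof}

For complements, we apply this lemma to truncated versions of Talagrand's random monotone functions \cite{Tal}. Such functions were used for lower bounds in property testing in \cite{BB}.

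\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ such that the following hold for all large $n$. Let the actions be binary, and let the policy be best response with uniform tie-breaking or log-linear learning with any $\epsilon>0$.
\begin{enumerate}
\item Let $T$ be an integer with $1\le T\le\exp(cn^{3/4})$. Any protocol that reproduces $nT$ revisions with error $c$ in all games with strategic complements uses at least $c\,n^{3/4}T$ expected rounds for some game and initial profile.
\item Any protocol that reproduces $n$ revisions with error $c$ in all games with strategic substitutes uses at least $c\,n$ expected rounds for some game and initial profile.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat best response. Indeed, if all utilities are multiplied by a large enough constant, the law of $nT$ steps of log-linear learning becomes arbitrarily close to that of best response.

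\emph{1) Complements.} Let
$$h=\lfloor(n/5)^{1/4}\rfloor,\quad N=4h^4,\quad w=h^3,\quad d=\lfloor w/10\rfloor.$$
Take $N$ drivers with zero utility, half of which start at $1$. Take $4h$ groups of $d$ observers, indexed by $s=0,\dots,4h-1$. This uses at most $5h^4\le n$ agents. Let $k_s=N/2-2h^2+sh$. The indices are the pairs $(s,S)$, where $S$ is a set of $w$ drivers, and $\omega(s,S)=1/\binom{k_s}w$. For an observer $i$ in group $s$, let
$$f_i(Z)=\begin{cases}
0,&|Z|<k_s,\\
\max_{S\subseteq Z}\xi_{(s,S)},&k_s\le|Z|<k_s+h,\\
1,&|Z|\ge k_s+h.
\end{cases}$$
These functions are increasing, so the game has strategic complements. The set $Z$ is critical if the middle case holds for some $s$, which is then unique. In that case $O(Z)$ is group $s$, and $V(Z)=\{(s,S):S\subseteq Z\}$. Since $k_s-w\ge h^4$, the weight of $V(Z)$ satisfies
$$1\le\binom{|Z|}w\Big/\binom{k_s}w\le\exp\Big(\frac{wh}{k_s-w}\Big)\le3 .$$

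To check (a), let $y_t=|Z_t|-N/2$. A revising driver picks a fair bit, so $\E y_{t+1}^2=(1-2/n)\E y_t^2+N/(2n)$. As $y_0=0$, we get $\E y_t^2\le N/4=h^4$. By Chebyshev's inequality, $|y_t|<2h^2$ with probability at least $3/4$, and then $Z_t$ is critical.

To check (b), let $S\subseteq Z_0$, and let $B_r$ be the number of members of $S$ that revise during the first $r$ steps. While $B_r<w/2$, each step increases it with probability at least $w/(2n)$. Comparison with a binomial variable gives
$$\Pr(S\subseteq Z_r)=\E\,2^{-B_r}\le\Big(1-\frac w{4n}\Big)^r+2^{-w/2}.$$
If $T\le2^{w/2}/w$, the sum over $r<nT$ is at most $5n/w\le n/(2d)$. Since $w$ and $d$ are of order $n^{3/4}$, Lemma \ref{lem:low} proves the claim.

\emph{2) Substitutes.} Let $k=\lfloor n/3\rfloor$. Take $2k+1$ drivers with utilities $a_i(k-|Z\setminus\{i\}|)$, of which $k$ start at $1$, and take $d=\lfloor(k+1)/6\rfloor$ observers. Let $f_i(Z)$ be $1$ if $|Z|<k$, $\xi_Z$ if $|Z|=k$, and $0$ if $|Z|>k$. This game has strategic substitutes. The critical sets are those of size $k$. For them, $O(Z)$ contains all observers, and $V(Z)=\{Z\}$ has weight one.

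At each step, $Z_t$ changes with probability $p=(k+1)/(2n)\le1/2$. When it changes, it moves to one of $k+1$ equally likely sets, and its size alternates between $k$ and $k+1$. So $Z_t$ is critical with probability $(1+(1-2p)^t)/2\ge1/2$. Also, $\Pr(Z_r=Z_0)\le(1-p)^r+1/(k+1)$, and the sum over $r<n$ is at most $3n/(k+1)\le n/(2d)$. Hence Lemma \ref{lem:low} applies with $T=1$.
\end{proof}

\section{Example: Coordination on Dense Networks}

Consider $n$ agents that choose between two conventions by log-linear learning, with utilities
$$U_i(a)=\theta_ia_i+\sum_{j\ne i}w_{ij}\,\mathbf 1\{a_i=a_j\},\qquad a_i\in\{0,1\},$$
where $\theta_i\in\mathbb R$ and $w_{ij}\ge0$ are arbitrary. If all weights are positive, every pair of agents is coupled in the sense of \cite{KY} at every profile, so that algorithm moves at most one agent per round. The bound of \cite{LY} need not help either. For instance, let $\theta_i=0$ and $w_{ij}\in[1,2]$. For any $i\neq j$, the contributions of the other agents to the preference of $i$ can be balanced to within $2$. Hence every off-diagonal entry of the Dobrushin matrix is at least a positive constant that depends only on $\epsilon$, and $\rho$ is of order $n$.

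The game has strategic complements, so Theorem \ref{thm:main} applies for all weights, symmetric or not. Suppose that Alg. \ref{alg:async} needs $\bar\kappa$ rounds on average to reach some target set, such as the profiles in which most agents have adopted the better convention. Then Alg. \ref{alg:sync} completes the same revisions within
$$36\big(n^{3/4}+\bar\kappa/n^{1/4}\big)$$
expected rounds. The gain is asymptotic in $n$, and we have not optimized the constant.

If $w_{ij}=w_{ji}$, the game has the potential
$$\phi(a)=\sum_i\theta_ia_i+\sum_{i<j}w_{ij}\,\mathbf 1\{a_i=a_j\}.$$
For bounded parameters and $\epsilon\le1$, \eqref{H} gives $H=O(n^2/\epsilon)$. By Theorem \ref{thm:pot}, the speed-up is then at least of order $\sqrt n$ over any horizon of $n^2/\epsilon$ sweeps or more. In comparison, consider a strict equilibrium at which every unilateral deviation loses at least $\gamma>0$. The process leaves it at a rate of at most $ne^{-\gamma/\epsilon}$ per sweep. For small noise, the transient is therefore negligible on the time scale on which one equilibrium replaces another.

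\section{Conclusion}
We showed that learning in games with strategic complements can be synchronized without any assumption on the density or strength of the couplings. For binary actions, the worst-case cost of reproducing the asynchronous process is $\Theta(n^{3/4})$ rounds per sweep. It is $O(\sqrt n)$ in potential games over long horizons, and a sweep can cost $\Theta(n)$ under strategic substitutes. Our lower bounds concern protocols that reproduce the trajectory and observe one profile per round. They leave open what can be gained by preserving only the limiting distribution, or by evaluating many profiles in each round. We also do not know whether $\sqrt n$ is the optimal order for potential games.

\end{document}
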